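# The Optimal Size of Fourier Neural Operators for Elliptic Homogenization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective conductivity of a periodic material is determined by a cell problem whose coefficient is often discontinuous. Bhattacharya, Kovachki, Rajan, Stuart and Trautner proved that Fourier neural operators (FNOs) approximate the corrector and the effective tensor uniformly on $L^2$-compact sets of coefficients, without a rate. We determine the required number of nonzero parameters, up to logarithmic factors, in every dimension $d\ge2$ and for every concave modulus of compactness. On a ball of $\mathsf{BV}$ with ellipticity constants $\alpha<\beta$, accuracy $\epsilon$ costs $\epsilon^{-2(d-1)\sqrt{\beta/\alpha}}$ parameters for the corrector and $\epsilon^{-(d-1)\sqrt{\beta/\alpha}}$ for the effective tensor. The upper bounds use polylogarithmic width and depth and a sparse set of Fourier modes. The lower bounds allow any width, depth and weights. No method with outputs in a fixed linear space of comparable dimension attains the rate for the corrector.

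## 1. Introduction

A learned surrogate for the cell problem replaces one elliptic solve per microstructure by one evaluation of a network. Universal approximation theorems show that such surrogates exist even for materials with interfaces and corners [5]. They do not say how large the surrogate must be, and [5] leaves error rates open.

This paper answers that question with matching upper and lower bounds. Subsection 1.1 fixes notation and lists the contributions, Subsection 1.2 discusses earlier work, and Subsection 1.3 states the estimates that determine the exponent.

### 1.1. Problem Formulation

Let $d\ge2$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $0<\alpha<\beta$ and

$$\gamma=\sqrt{\alpha/\beta}\in(0,1).$$

Let $\mathsf{PD}_{\alpha,\beta}$ be the set of measurable symmetric matrix fields on $\mathbb T^d$ with $\alpha I\le A\le\beta I$. Matrices carry the Frobenius norm. The space $\dot H^1$ consists of the mean-zero $H^1$ functions, and $\|v\|_{\dot H^1}=\|\nabla v\|_{L^2}$.

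For a unit vector $e$, the corrector $\chi_e\in\dot H^1$ and the field $U_e=e+\nabla\chi_e$ are defined by

$$\int_{\mathbb T^d}\nabla v\cdot AU_e=0\qquad\text{for all }v\in H^1(\mathbb T^d).\tag{1.1}$$

Energy minimality gives $\|\nabla\chi_e\|_{L^2}\le\|U_e\|_{L^2}\le1/\gamma$. The maps to be approximated are

$$G(A)=(\chi_{e_1},\dots,\chi_{e_d}),\qquad F(A)_{ij}=\overline A_{ij}=\int_{\mathbb T^d}U_{e_i}\cdot AU_{e_j}.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(th)\le\max(1,t)\,\omega(h)$. Define

$$K_\omega=\{A\in\mathsf{PD}_{\alpha,\beta}:\ \|A(\cdot+z)-A\|_{L^1}\le\omega(|z|)\text{ for all }z\in\mathbb R^d\}.$$

The $L^1$ and $L^2$ topologies agree on $\mathsf{PD}_{\alpha,\beta}$. By the Kolmogorov–Riesz theorem, each $K_\omega$ is compact in $L^2$. Conversely, each $L^2$-compact subset of $\mathsf{PD}_{\alpha,\beta}$ lies in some $K_\omega$: take a concave majorant of its translation modulus.

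For integers $N\ge1$ put

$$n_N=N^d\,\omega(1/N),\qquad\varepsilon_N=\omega(1/N)^{\gamma/2}.$$

The positive constants $c,C,N_0$ depend only on $d,\alpha,\beta,\omega$. For integers $j\ge1$,

$$n_{jN}\ge j\,n_N,\qquad\varepsilon_{jN}\ge j^{-1/2}\varepsilon_N,\qquad\varepsilon_N^2\ge c/N.\tag{1.2}$$

The contributions are the following.

1. We construct FNOs with $O(n_N\log^CN)$ parameters that approximate $G$ to order $\varepsilon_N$ and $F$ to order $\varepsilon_N^2$, uniformly on $K_\omega$.
2. We prove that no FNO with $n_N$ parameters has a smaller order of error, for either map.
3. We prove that a linear space of dimension $N^d$, which is much larger than $n_N$, cannot approximate the correctors to better than order $\varepsilon_N$.

Section 2 describes the relevant microstructures, and Section 3 states the theorems. Appendices A, B and C prove the stability estimates, the theorems and the properties of the microstructures. Appendix D builds the network.

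### 1.2. Literature Review

The theorems of [5] combine continuity of $G$ with the universality theorem of Kovachki, Lanthaler and Mishra [14]. Rates for elliptic coefficient-to-solution maps are known for coefficients of high Sobolev regularity [14], for analytic coefficients [17], and for affine families with summable amplitudes [7]. These classes are precompact in $L^\infty$, so they exclude interfaces whose position varies freely.

The closest later work is by Nguyen and Schneider [20]. For elasticity, they emulate the Moulinec–Suquet iteration and obtain uniform approximation on the whole ellipticity class. Their multipliers have infinitely many nonzero Fourier coefficients. We keep the finite architecture of [5] and count its parameters. Theorem 3.4 shows that a solver with a truncated Fourier series as output cannot reach our rates.

Lanthaler and Stuart [16] prove lower bounds for worst-case operators in smoothness classes. Our bounds concern the two specific maps $G$ and $F$. An advantage of nonlinear over linear reconstruction was proved for hyperbolic problems in [15].

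Our proofs borrow several ideas.

- Pairing wavelets with randomly selected Fourier tests comes from the CORSING method [6], and rests on the restricted isometry theorem [11, 22].
- Thresholded iterations come from adaptive wavelet methods [8] and sparse recovery [9].
- Evaluating trigonometric polynomials by local Taylor expansion comes from nonuniform Fourier transforms [2].
- The lower bounds use the Hobby–Rice theorem [12] and Meyers' radial example [19], arranged as a neutral inclusion in the manner of Schulgasser [23].

### 1.3. Stability Estimates

The rates are governed by how much energy a small set can carry. Both results below are proved in Appendix A.

**Proposition 1.1.** *For $A\in\mathsf{PD}_{\alpha,\beta}$, a unit vector $e$ and a measurable set $E\subset\mathbb T^d$,*

$$\int_E|U_e|^2\le16\gamma^{-4}|E|^\gamma.$$

We use this as a tool and claim no priority for it. In the plane the exponent follows from Astala's theorem [3]. In general dimension it corresponds to the integrability exponent conjectured by Iwaniec and Sbordone [13], who linked it to the Beurling–Ahlfors transform. Iwaniec's conjecture on that transform was recently proved in [1].

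We need the periodic endpoint form, so we include a direct proof. It uses a vector-valued obstacle problem, a form of partial balayage. We recall this device from work on weak-type bounds for Riesz transforms [21]. The inequality it yields is of the Burkholder–Šverák type discussed in [4].

**Proposition 1.2.** *Let $A,A'\in\mathsf{PD}_{\alpha,\beta}$ and $\delta=\|A-A'\|_{L^1}$, and let $U_e$ be the field of $A$. Then*

$$\int|A-A'|\,|U_e|\le C\delta^{(1+\gamma)/2},\qquad\|G(A)-G(A')\|_{\dot H^1}\le C\delta^{\gamma/2}.$$

## 2. Microstructures

**Bounded Variation.** The set of $A\in\mathsf{PD}_{\alpha,\beta}$ with total variation at most $M$ lies between the classes with moduli $cMh$ and $CMh$. The smooth, star-shaped, square and Voronoi microstructures of [5] belong to such sets.

**Rough Interfaces.** Suppose that $A$ is piecewise constant and that the $h$-neighborhood of its interfaces has volume $O(h^s)$, with $0<s\le1$. Then $A\in K_\omega$ for a modulus $\omega(h)=Mh^s$.

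**Hidden Laminates.** Our extremal examples focus the field onto a small box $D$ and place an approximate laminate there. The direction of lamination strongly affects the solution, but it can be concealed from any $n_N$ prescribed integrals.

A *pattern* on $D$ is a real measurable function $\zeta$ with $|\zeta|=\mathbf 1_D$. Given a background $A^0$, set $\tau=\sqrt{\alpha\beta}-\alpha$ and

$$A^\zeta=A^0+\tau\zeta I,\qquad z^\zeta=\nabla\chi_{e_1}(A^\zeta)-\nabla\chi_{e_1}(A^0).$$

The following result is proved in Appendix C.

**Proposition 2.1.** *For $N\ge N_0$ there are $A^0\in\mathsf{PD}_{\alpha,\beta}$ and a box $D$ with $|D|\le\min(\omega(1/N),1/2)$ such that the following holds. Given at most $n_N$ real functions in $L^1(D)$, there are patterns $\zeta_1,\zeta_2$, orthogonal to all of them, with $A^{\pm\zeta_1},A^{\pm\zeta_2}\in K_\omega$ and*

1. $\|z^{\zeta_1}\|_{L^2}\ge c\,\varepsilon_N$ *and* $\|z^{\pm\zeta_2}\|_{L^2}\le\frac\gamma4\|z^{\zeta_1}\|_{L^2}$;
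2. $F(A^{\zeta_2})_{11}-F(A^{\zeta_1})_{11}\ge c\,\varepsilon_N^2$;
3. $\left|\int\zeta_1e_1\cdot z^{\zeta_1}\right|\ge\frac{\gamma^2}2|D|^{1/2}\|z^{\zeta_1}\|_{L^2}$.

## 3. Optimal Approximation Results

### 3.1. Definitions of Neural Operators

We use the architecture of [5]. Fix any globally Lipschitz, non-polynomial activation $\sigma\in C^\infty(\mathbb R)$.

**Definition 3.1 (FNO and its size).** An FNO is a map $\mathcal Q\circ\mathsf L_{T-1}\circ\dots\circ\mathsf L_0\circ\mathcal P$, where $\mathcal P,\mathcal Q$ are continuous maps applied pointwise and

$$(\mathsf L_tv)(x)=\sigma\Big(W_tv(x)+\sum_{|k|\le k_{\max}}P_t^k\,\widehat v(k)\,e^{2\pi ik\cdot x}+b_t(x)\Big).$$

Here $W_t\in\mathbb R^{d_v\times d_v}$, $P_t^{-k}=\overline{P_t^k}\in\mathbb C^{d_v\times d_v}$ and $b_t\in L^1(\mathbb T^d;\mathbb R^{d_v})$. The width is $d_v$ and the depth is $T$. The *spectral size* is the total number of nonzero entries of the matrices $P_t^k$.

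The FNO is *finitely parameterized* if $\mathcal P,\mathcal Q$ are affine and the $b_t$ are trigonometric polynomials with frequencies $|k|\le k_{\max}$. Its *size* is then the total number of nonzero coefficients in $\mathcal P$, $\mathcal Q$ and all $W_t,P_t^k,b_t$.

The upper bound counts every parameter. The lower bound counts only the spectral ones.

### 3.2. Main Theorems

The proofs are in Appendix B. An output that is not in $H^1$ is assigned infinite $\dot H^1$ error.

**Theorem 3.2.** *For every modulus $\omega$ and every $N\ge N_0$ there are finitely parameterized FNOs $\Psi,\Phi$ with*

$$\text{size}\le Cn_N\log^CN,\qquad d_v,\,T\le C\log^CN,\qquad k_{\max}\le CN,$$

*such that*

$$\sup_{A\in K_\omega}\|G(A)-\Psi(A)\|_{H^1}\le C\varepsilon_N,\qquad\sup_{A\in K_\omega}\|F(A)-\Phi(A)\|_{L^\infty}\le C\varepsilon_N^2.$$

Since $\varepsilon_N\to0$ and every compact set lies in some $K_\omega$, this contains both main theorems of [5]. The next result shows that only the logarithms can be improved.

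**Theorem 3.3.** *For every modulus $\omega$ and every $N\ge N_0$, all FNOs $\Psi,\Phi$ of spectral size at most $n_N$ satisfy*

$$\sup_{A\in K_\omega}\|G(A)-\Psi(A)\|_{\dot H^1}\ge c\,\varepsilon_N,\qquad\sup_{A\in K_\omega}\|F(A)-\Phi(A)\|_{L^\infty}\ge c\,\varepsilon_N^2.$$

Fourier–Galerkin methods, finite elements on a fixed mesh, DeepONet and PCA-Net all produce outputs in a fixed linear space. They are subject to a stronger obstruction.

**Theorem 3.4.** *For $N\ge N_0$ and every subspace $Z\subset\dot H^1$ of dimension at most $N^d$,*

$$\sup_{A\in K_\omega}\ \inf_{v\in Z}\|\chi_{e_1}(A)-v\|_{\dot H^1}\ge c\,\varepsilon_N.$$

For $\omega(h)=Mh^s$ we have $n_N\asymp N^{d-s}$ and $\varepsilon_N\asymp N^{-s\gamma/2}$. Eliminating $N$ from Theorems 3.2 and 3.3 gives the following.

**Corollary 3.5.** *Let $\omega(h)=Mh^s$ with $M>0$ and $0<s\le1$. For small $\epsilon$, the least size of an FNO with uniform error at most $\epsilon$ on $K_\omega$ lies between $c\,\epsilon^{-r}$ and $C\epsilon^{-r}\log^C(1/\epsilon)$, where*

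$$r=\frac{2(d-s)}s\sqrt{\frac\beta\alpha}\quad\text{for }G,\qquad r=\frac{d-s}s\sqrt{\frac\beta\alpha}\quad\text{for }F.$$

*The same holds, with $s=1$, for the fields in $\mathsf{PD}_{\alpha,\beta}$ of total variation at most $M$.*

For planar $\mathsf{BV}$ coefficients, FNOs of size $n$ therefore approximate the corrector at the rate $n^{-\gamma/2}$, up to logarithms. A linear space of dimension $n$ achieves at best $n^{-\gamma/4}$.

## 4. Conclusions

The cost of approximating the cell problem by an FNO is determined, up to logarithms, by the dimension, the translation modulus and the square root of the contrast. The effective tensor converges at twice the order of the corrector.

The results concern worst-case approximation with exact Fourier coefficients. Size counts nonzero parameters, and the weights are not required to be bounded. We have not determined the optimal power of the logarithm, and we make no claim about training.

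## References

1. A. Agazzi, K. Astala, R. Bañuelos, et al., *Sharp higher integrability theory, Part I: The $L^p$-norm of the Beurling–Ahlfors transform*, arXiv:2609.28311.
2. C. Anderson and M. D. Dahleh, *Rapid computation of the discrete Fourier transform*, SIAM J. Sci. Comput. 17 (1996).
3. K. Astala, *Area distortion of quasiconformal mappings*, Acta Math. 173 (1994).
4. A. Baernstein II and S. Montgomery-Smith, *Some conjectures about integral means of $\partial f$ and $\bar\partial f$*, in Complex Analysis and Differential Equations, Uppsala, 1999.
5. K. Bhattacharya, N. B. Kovachki, A. Rajan, A. M. Stuart and M. Trautner, *Learning homogenization for elliptic operators*, arXiv:2306.12006.
6. S. Brugiapaglia, S. Micheletti, F. Nobile and S. Perotto, *Wavelet-Fourier CORSING techniques for multi-dimensional advection-diffusion-reaction equations*, arXiv:1812.09403.
7. S. Cao, R. Guo, D. Z. Huang and N. Liu, *Operator Barron regularity for elliptic equations and application to neural operator approximation*, arXiv:2610.37101.
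8. A. Cohen, W. Dahmen and R. DeVore, *Adaptive wavelet methods II: Beyond the elliptic case*, Found. Comput. Math. 2 (2002).
9. I. Daubechies, M. Defrise and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math. 57 (2004).
10. J. Dziubański and E. Hernández, *Band-limited wavelets with subexponential decay*, Canad. Math. Bull. 41 (1998).
11. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
12. C. R. Hobby and J. R. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc. 16 (1965).
13. T. Iwaniec and C. Sbordone, *Quasiharmonic fields*, Ann. Inst. H. Poincaré Anal. Non Linéaire 18 (2001).
14. N. Kovachki, S. Lanthaler and S. Mishra, *On universal approximation and error bounds for Fourier neural operators*, J. Mach. Learn. Res. 22 (2021).
15. S. Lanthaler, R. Molinaro, P. Hadorn and S. Mishra, *Nonlinear reconstruction for operator learning of PDEs with discontinuities*, ICLR 2023.
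16. S. Lanthaler and A. M. Stuart, *The parametric complexity of operator learning*, arXiv:2306.15924.
17. C. Marcati and C. Schwab, *Exponential convergence of deep operator networks for elliptic partial differential equations*, SIAM J. Numer. Anal. 61 (2023).
18. Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.
19. N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa 17 (1963).
20. B. H. Nguyen and M. Schneider, *Universal Fourier neural operators for micromechanics*, arXiv:2507.12233.
21. Y. Ouyang, D. Spector and C. B. Stockdale, *A dimension-free weak-type (1,1) bound for the vector Riesz transform*, preprint (cited from memory, for attribution only).
22. M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. 61 (2008).
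23. K. Schulgasser, *Sphere assemblage model for polycrystals and symmetric materials*, J. Appl. Phys. 54 (1983).

# Appendices

## A. Proofs of Stability Estimates

**Proof of Proposition 1.1.** Write $U=U_e$, $B=AU/\sqrt{\alpha\beta}$, $X=U+B$ and $f=|X|$. The eigenvalues of $A/\sqrt{\alpha\beta}$ lie in $[\gamma,1/\gamma]$, so

$$|U|\le f,\qquad B\cdot U\ge\frac{\gamma}{(1+\gamma)^2}f^2,\qquad 1\le s_0:=\|f\|_{L^2}\le2\gamma^{-2}.\tag{A.1}$$

Fix $s\ge s_0$ and put $t=2s/(1+\gamma)$. Since $t>|\int X|$, the convex functional

$$h\mapsto\int\Big(\tfrac12|\nabla h|^2+t|h|-X\cdot h\Big)$$

is coercive on $H^1(\mathbb T^d;\mathbb R^d)$ and has a minimizer $h$. Let $\Omega=\{h\ne0\}$. The optimality condition says that $X'=X+\Delta h$ satisfies $|X'|\le t$ a.e., with $X'=th/|h|$ on $\Omega$. In particular $h\in H^2$, and hence $D^2h=0$ a.e. off $\Omega$.

Test $-\Delta h=X-X'$ with $h/\sqrt{|h|^2+\eta}$. The left side is nonnegative, because the test function is the gradient of a convex function evaluated at $h$. Letting $\eta\downarrow0$ gives

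$$t|\Omega|\le\int_\Omega f.\tag{A.2}$$

Set $U'=U+\nabla\operatorname{div}h$ and $B'=B+\Delta h-\nabla\operatorname{div}h$. The fields $B,B'$ are divergence free and have the same mean, while $U-e$ and $U'-e$ are gradients. Thus $\int B'\cdot U'=\int B\cdot U$. The integrands agree off $\Omega$, and $U'+B'=X'$. Therefore

$$4\int_\Omega B\cdot U=4\int_\Omega B'\cdot U'\le\int_\Omega|X'|^2=t^2|\Omega|\le\int_\Omega(2tf-t^2),$$

where the last step is (A.2). By (A.1) and the choice of $t$,

$$\int_\Omega(f-s)(\gamma f-s)\le0.$$

The integrand is nonnegative where $f\le s$. It is nonpositive on $\{f>s\}\setminus\Omega$, since $f=|X'|\le t\le s/\gamma$ there. Hence

$$\int_{\mathbb T^d}(f-s)_+(\gamma f-s)\le0.$$

For the $C^1$ function $\Theta(s)=\int(f-s)_+^2$, this reads $2\gamma\Theta+(1-\gamma)s\Theta'\le0$. So $s^{2\gamma/(1-\gamma)}\Theta(s)$ is nonincreasing on $[s_0,\infty)$, and $\Theta(s_0)\le s_0^2$. If $|E|>0$, take $s=s_0|E|^{-(1-\gamma)/2}$ to obtain

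$$\int_E|U|^2\le2s^2|E|+2\Theta(s)\le4s_0^2|E|^\gamma.\qquad\square$$

**Proof of Proposition 1.2.** Let $\varphi=|A-A'|$, which is at most $b=\sqrt d\,\beta$. Proposition 1.1 and Jensen's inequality give

$$\int\varphi|U_e|^2=\int_0^b\int_{\{\varphi>t\}}|U_e|^2\,dx\,dt\le C\int_0^b|\{\varphi>t\}|^\gamma\,dt\le C\delta^\gamma.$$

The first claim follows by Cauchy–Schwarz. For the second, let $w=\chi_e(A')-\chi_e(A)$. By (1.1),

$$\int\nabla w\cdot A'\nabla w=\int\nabla w\cdot(A-A')U_e.$$

Hence $\alpha\|\nabla w\|_{L^2}\le\|\varphi U_e\|_{L^2}\le C\delta^{\gamma/2}$. $\square$

## B. Proofs of Approximation Theorems

For the upper bound we show that the corrector is nearly sparse in a wavelet basis, and then compute it from few Fourier coefficients of the residual. Rounding $N$ up affects only the constants, so for this part assume $N=2^L$. Put $n=\lceil L^2n_N\rceil$.

Let $\psi^\iota$, $1\le\iota<2^d$, be real tensor-product Meyer wavelets whose Fourier transforms are of Gevrey class 2 and supported in $\{1/3\le|\xi|_\infty\le4/3\}$. Their periodized dyadic dilates and translates form an orthonormal basis of the mean-zero functions in $L^2(\mathbb T^d)$ [10, 18]. Set $\theta^\iota=(-\Delta)^{-1/2}\psi^\iota$. For $\lambda=(\ell,\iota,y)$, with level $\ell\ge0$ and $y\in2^{-\ell}\mathbb Z^d/\mathbb Z^d$, define

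$$\phi_\lambda(x)=2^{\ell(d/2-1)}\sum_{j\in\mathbb Z^d}\theta^\iota\big(2^\ell(x-y+j)\big).$$

These functions form an orthonormal basis of $\dot H^1$. Since $\widehat{\theta^\iota}$ is also compactly supported and of Gevrey class 2,

$$|\phi_\lambda(x)|+|\nabla\phi_\lambda(x)|\le C2^{\ell d/2}\exp\big(-c\,(2^\ell|x-y|)^{1/2}\big),\tag{B.1}$$

where distance is measured on the torus.

A *block* is the set of indices with given $(\ell,\iota)$. Subscripts such as $\le L$ restrict a sequence to the indicated levels. Write $u_a=\sum_\lambda a_\lambda\phi_\lambda$, and define $a^*$ by $\chi_e=u_{a^*}$. The stiffness matrix $\mathbf A_{\lambda\mu}=\int\nabla\phi_\lambda\cdot A\nabla\phi_\mu$ satisfies $\alpha I\le\mathbf A\le\beta I$ on $\ell^2$.

**Lemma B.1.** *For $A\in K_\omega$ and $a\in\ell^2$,*

$$\|a^*_{>L}\|_2\le C\varepsilon_N,\qquad\|a^*_{\le L+2}\|_1\le C\sqrt n\,\varepsilon_N,$$

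$$\|(\mathbf Aa)_{\le L}\|_1\le C\|a_{\le L+2}\|_1+C\sqrt n\,\|a\|_2.$$

*Proof.* Apply Proposition 1.2 to translates of $A$. This gives $\|U_e(\cdot+te_j)-U_e\|_{L^2}\le C\varepsilon_N$ for $0\le t\le1/N$. The average of $|e^{2\pi ik_jt}-1|^2$ over these $t$ is at least $1$ when $|k_j|\ge N/3$. Thus

$$\sum_{|k|_\infty\ge N/3}|\widehat{U_e}(k)|^2\le C\varepsilon_N^2.$$

Wavelets of level above $L$ contain only such frequencies, which proves the first bound.

For the other two bounds we freeze the coefficient. Let $A_\lambda$ be the mean of $A$ on $Q_\lambda=y+[0,2^{-\ell})^d$, and let $w_\ell(z)=2^{\ell d}(1+2^\ell|z|)^{-d-2}$. Suppose that vector fields $\vartheta_\lambda$ and $g$ satisfy

$$|\vartheta_\lambda(x)|\le C2^{-\ell d/2}w_\ell(x-y),\qquad\int|A-A(\cdot-z)|\,|g|\le M\omega(|z|)^p\quad\text{for all }z,$$

where $0<p\le1$. For $x'\in Q_\lambda$ we have $w_\ell(x-y)\le Cw_\ell(x-x')$. Summing over the indices of level $\ell$ therefore gives

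$$\begin{aligned}\sum_{\lambda\text{ of level }\ell}\Big|\int\vartheta_\lambda\cdot(A-A_\lambda)g\Big|&\le C2^{\ell d/2}\iint w_\ell(x-x')\,|A(x)-A(x')|\,|g(x)|\,dx\,dx'\\&\le CM2^{\ell d/2}\omega(2^{-\ell})^p.\end{aligned}$$

The last step uses $\omega(|z|)\le(1+2^\ell|z|)\,\omega(2^{-\ell})$. Since $p\le d/2$, the result is at most $CMN^{d/2}\omega(1/N)^p$ for $\ell\le L+2$. Consequently

$$\sum_{\lambda\text{ of level}\le L+2}\Big|\int\vartheta_\lambda\cdot(A-A_\lambda)g\Big|\le CM\sqrt n\,\omega(1/N)^{p-1/2}.\tag{B.2}$$

Define $v_\lambda$ like $\phi_\lambda$, but with $\widehat{\theta^\iota}(\xi)$ multiplied by $|\xi|^2/(\xi\cdot A_\lambda\xi)$. The modified generators form a bounded set of Schwartz functions, so $\vartheta_\lambda=\nabla v_\lambda$ is admissible in (B.2). Moreover $\nabla\cdot(A_\lambda\nabla v_\lambda)=\Delta\phi_\lambda$. By (1.1),

$$a^*_\lambda=\int\nabla v_\lambda\cdot A_\lambda U_e=\int\nabla v_\lambda\cdot(A_\lambda-A)U_e.$$

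Proposition 1.2 allows $g=U_e$, $p=(1+\gamma)/2$ and $M=C$ in (B.2). This is the second bound.

Finally, split $A=(A-A_\lambda)+A_\lambda$ in $(\mathbf Aa)_\lambda=\int\nabla\phi_\lambda\cdot A\nabla u_a$. For the first part, Cauchy–Schwarz allows $g=\nabla u_a$, $p=1/2$ and $M=C\|a\|_2$ in (B.2). For the second part, $\int\nabla\phi_\lambda\cdot A_\lambda\nabla\phi_\mu$ vanishes when the levels differ by more than two, because the spectra are disjoint. For fixed $\mu$, (B.1) bounds the sum of $\int|\nabla\phi_\lambda||\nabla\phi_\mu|$ over the remaining $\lambda$ by $C$. This proves the third bound. $\square$

We use the restricted isometry theorem in the following form ([22]; [11, Theorem 12.31]).

> Let $\delta\in(0,1)$ and $s\ge1$. On a finite abelian group with $Q$ elements there are $m\le C_\delta\,s\log^4(2Q)$ characters $\xi_1,\dots,\xi_m$, possibly repeated, such that $\mathbf H=m^{-1}\sum_j\xi_j\xi_j^*$ satisfies $|\langle(\mathbf H-I)x,x\rangle|\le\delta\|x\|_2^2$ for every $3s$-sparse vector $x$.

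If $3s\ge Q$, one takes all characters, so that $\mathbf H=I$. Adjoining the conjugate characters makes $\mathbf H$ real and preserves the inequality.

Choose such a matrix on every block of level at most $L$, and let $\mathbf H$ now denote their direct sum. Each block is a convolution with at most $C_\delta s\log^4N$ nonzero eigenvalues, all bounded by $N^d$. Every principal submatrix of $\mathbf H-I$ of order at most $3s$ has norm at most $\delta$.

Split a vector $x$ into groups of $s$ entries in order of decreasing magnitude. The $\ell^2$ norms of the groups sum to at most $\|x\|_2+\|x\|_1/\sqrt s$. Hence

$$\|((\mathbf H-I)x)_J\|_2\le\delta\big(\|x\|_2+\|x\|_1/\sqrt s\big)\qquad\text{whenever }|J|\le2s.\tag{B.3}$$

Let $S_\mu(x)=\operatorname{sign}(x)(|x|-\mu)_+$ act entrywise. On the levels $\le L$, consider the iteration

$$a^0=0,\qquad a^{t+1}=S_{\mu_t}(a^t-\mathbf Hr^t),\qquad r^t_\lambda=\frac1\beta\int\nabla\phi_\lambda\cdot A(e+\nabla u_{a^t}).\tag{B.4}$$

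**Lemma B.2.** *There are $\delta\ge c$, $s\le Cn$, $t_*\le C\log N$ and thresholds $0<\mu_t\le C$, all independent of $A\in K_\omega$, such that*

$$\|a^t\|_2\le C\quad(t\le t_*),\qquad\|a^{t_*}-a^*\|_2\le C\varepsilon_N.$$

*Proof.* Let $a^\circ$ keep the $n$ largest entries of $a^*_{\le L}$, or all of them if there are fewer, and let $J_0$ be its support. Then $\|a^*_{\le L}-a^\circ\|_2\le\|a^*_{\le L}\|_1/\sqrt n$. By Lemma B.1,

$$\|a^*-a^\circ\|_2\le C\varepsilon_N,\qquad\|(a^*-a^\circ)_{\le L+2}\|_1\le C\sqrt n\,\varepsilon_N.$$

Let $s\ge n$. Suppose inductively that $a^t$ has at most $s$ nonzero entries outside $J_0$, and that $x=a^t-a^\circ$ satisfies $\|x\|_2\le E_t$. Then $\|x\|_1\le\sqrt{2s}\,E_t$. Since $r^t=\beta^{-1}(\mathbf A(a^t-a^*))_{\le L}$, ellipticity and Lemma B.1 give

$$\|x-r^t\|_2\le(1-\gamma^2)E_t+C\varepsilon_N,\qquad\|r^t\|_2+\|r^t\|_1/\sqrt s\le C(E_t+\varepsilon_N).$$

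Set $q=x-\mathbf Hr^t$, so that $a^{t+1}=S_{\mu_t}(a^\circ+q)$. By (B.3),

$$\|q_J\|_2\le(1-\gamma^2+C_1\delta)E_t+C_1\varepsilon_N\qquad(|J|\le2s),$$

where $C_1\ge1$ does not depend on $s$ or $\delta$. Choose

$$\nu=\gamma^2/4,\qquad\delta=\nu/C_1,\qquad s=\lceil n/\nu^2\rceil,\qquad E_t=(1-\nu)^t/\gamma,\qquad\mu_t=E_t/\sqrt s.$$

Let $t_*$ be the first index with $\nu E_{t_*}<C_1\varepsilon_N$. By (1.2), $t_*\le C\log N$. The induction hypothesis holds at $t=0$, because $\|a^*\|_2\le1/\gamma$.

For $t<t_*$ we obtain $\|q_J\|_2\le(1-2\nu)E_t$ whenever $|J|\le2s$. So $J_1=\{\lambda:|q_\lambda|>\mu_t\}$ has fewer than $s$ elements, and $a^{t+1}$ is supported in $J_0\cup J_1$. Also $|a^{t+1}_\lambda-a^\circ_\lambda|$ is at most $|q_\lambda|+\mu_t$ on $J_0$ and at most $|q_\lambda|$ elsewhere. Therefore

$$\|a^{t+1}-a^\circ\|_2\le\|q_{J_0\cup J_1}\|_2+\sqrt n\,\mu_t\le(1-\nu)E_t.$$

This closes the induction, and both conclusions follow. $\square$

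**Proof of Theorem 3.2.** Run (B.4) for $e=e_1,\dots,e_d$, and call the resulting functions $u_1,\dots,u_d$. By Lemma B.2 and the Poincaré inequality, $w_i=u_i-\chi_{e_i}$ satisfies $\|w_i\|_{H^1}\le C\varepsilon_N$.

Lemma D.2 gives a program that computes $u_i$ to within $1/N$ in $C^1$. Lemma D.1 converts it into an FNO $\Psi$ of the stated dimensions, with a further error of $1/N$. By (1.2), this proves the bound for $G$.

The same program computes fields $\widetilde U_i$ with $\|\widetilde U_i-e_i-\nabla u_i\|_{L^\infty}\le1/N$. Append the constant fields $\int\widetilde U_i\cdot A\widetilde U_j$. This takes a bounded number of sums, products and zero-frequency multipliers. By (1.1),

$$\int(e_i+\nabla u_i)\cdot A(e_j+\nabla u_j)=F(A)_{ij}+\int\nabla w_i\cdot A\nabla w_j.$$

The appended fields thus approximate $F(A)$ to within $C(\varepsilon_N^2+1/N)\le C\varepsilon_N^2$. Lemma D.1 gives $\Phi$. $\square$

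**Proof of Theorem 3.3.** Each nonzero entry of a matrix $P_t^k$ reads one Fourier coefficient of one channel. List the real and imaginary parts of these coefficients, layer by layer, as $m_1,\dots,m_p$, where $p\le2n_N$. All other operations are pointwise. Hence there are fixed functions $q_j,q$ such that

$$m_j(A)=\int q_j\big(x,A(x),m_1(A),\dots,m_{j-1}(A)\big)\,dx,$$

and the output at $x$ is $q(x,A(x),m(A))$. Since $\sigma$ is Lipschitz, the integrands are integrable for any bounded $A$ and any values of the preceding numbers.

Take $A^0$ and $D$ from Proposition 2.1, with $2N$ in place of $N$. Define recursively

$$q_j^\pm(x)=q_j\big(x,A^0(x)\pm\tau\mathbf 1_D(x)I,m_1^*,\dots,m_{j-1}^*\big),\qquad m_j^*=\tfrac12\int(q_j^++q_j^-).$$

Since $p\le n_{2N}$, we can choose $\zeta_1,\zeta_2$ orthogonal to every $q_j^+-q_j^-$. For any pattern $\zeta$,

$$q_j(x,A^\zeta(x),m_1^*,\dots,m_{j-1}^*)=\tfrac12(q_j^++q_j^-)+\tfrac12\zeta\,(q_j^+-q_j^-).$$

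Induction on $j$ gives $m(A^\zeta)=m^*$ for $\zeta\in\{\zeta_1,\zeta_2,-\zeta_2\}$. The outputs for any two of these inputs therefore agree wherever the inputs agree.

For $\Phi$, the outputs for $A^{\zeta_1}$ and $A^{\zeta_2}$ agree off $D$. Proposition 2.1(2) and (1.2) give the claimed bound.

For $\Psi$, suppose that the uniform error $\epsilon$ is finite, and set $w^\zeta=\nabla\Psi(A^\zeta)_1-\nabla\chi_{e_1}(A^0)$. At each point, $\zeta_1$ equals $\zeta_2$ or $-\zeta_2$. Gradients of $H^1$ functions agree a.e. on the set where the functions agree. Hence $|w^{\zeta_1}|\le|w^{\zeta_2}|+|w^{-\zeta_2}|$ a.e. Since $\|w^\zeta-z^\zeta\|_{L^2}\le\epsilon$, Proposition 2.1(1) yields

$$\|z^{\zeta_1}\|_{L^2}-\epsilon\le\tfrac12\|z^{\zeta_1}\|_{L^2}+2\epsilon.$$

Thus $\epsilon\ge\|z^{\zeta_1}\|_{L^2}/6\ge c\,\varepsilon_N$. $\square$

**Proof of Theorem 3.4.** Put $\rho=\gamma^2/4$ and $j=\lceil2/\rho^2\rceil$. Take $A^0$ and $D$ from Proposition 2.1, with $jN$ in place of $N$.

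Let $(f_i)$ be an $L^2$-orthonormal basis of $\nabla Z$. The average over $y\in\mathbb T^d$ of $\sum_i\int_{D+y}|f_i|^2$ is $|D|\dim Z\le n_N$. The quantity to be bounded is unchanged when $Z$ is translated. We may therefore assume that $\sum_i\int_D|f_i|^2\le n_N$.

Let $\Pi$ be the orthogonal projection onto the span of $\nabla Z$ and $\nabla\chi_{e_1}(A^0)$. The positive operator $\mathbf 1_D\Pi\mathbf 1_D$ has trace at most $n_N+1\le2n_N$. So at most $jn_N\le n_{jN}$ of its eigenvalues exceed $\rho^2$. Choose $\zeta_1$ orthogonal to the first components of the corresponding eigenfunctions. Then $\|\Pi(\zeta_1e_1)\|_{L^2}\le\rho|D|^{1/2}$.

With $z=z^{\zeta_1}$, Proposition 2.1(3) gives

$$2\rho\|z\|_{L^2}\le|D|^{-1/2}\Big|\int\zeta_1e_1\cdot z\Big|\le\|z-\Pi z\|_{L^2}+\rho\|z\|_{L^2}.$$

The distance from $\chi_{e_1}(A^{\zeta_1})$ to $Z$ is at least $\|z-\Pi z\|_{L^2}\ge\rho\|z\|_{L^2}\ge c\,\varepsilon_N$. $\square$

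## C. Proofs for Microstructure Examples

The Hobby–Rice theorem [12] states that, for any $p$ real integrable functions on an interval, some $\{\pm1\}$-valued step function with at most $p$ sign changes is orthogonal to all of them.

**Proof of Proposition 2.1.** Set $\eta=\gamma^3/8$ and $m=\lceil8d/\eta^2\rceil$. Let $\delta,r_0\in(0,1/4)$ be small constants, fixed below. Put $j=\lceil1/\delta\rceil$ and $h=1/(jN)$.

Let $a$ be the largest multiple of $h$ with $a^2\le\delta\omega(h)$. Since $\omega(h)\ge\omega(1)h$ and $\omega(h)\to0$, for large $N$ we have $a^2\ge\delta\omega(h)/4$ and $2a<r_0$. Take

$$D=[0,a]^2\times\mathbb T^{d-2}.$$

Its volume $a^2$ satisfies the stated bound.

*Step 1: the background.* Represent the torus by $[-\frac12,\frac12)^d$. Let $r=(x_1^2+x_2^2)^{1/2}$ and $e_r=(x_1,x_2,0,\dots,0)/r$. Define

$$A^0=\begin{cases}\alpha I+(\beta-\alpha)\,e_r\otimes e_r,&2a<r<r_0,\\ \sqrt{\alpha\beta}\,I,&\text{otherwise.}\end{cases}$$

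With $\Lambda=(2a/r_0)^{\gamma-1}$, let

$$u=\begin{cases}\Lambda x_1,&r\le2a,\\(r/r_0)^{\gamma-1}x_1,&2a<r<r_0,\\x_1,&r\ge r_0.\end{cases}$$

This function is continuous. It solves $\nabla\cdot(A^0\nabla u)=0$ in each region, because $\beta\gamma^2=\alpha$. Its radial flux equals $\sqrt{\alpha\beta}\,u/r$ on both sides of each interface. Hence $\chi_{e_1}(A^0)=u-x_1$, and the background field equals $\Lambda e_1$ on $D$. Moreover,

$$\Lambda|D|^{1/2}\ge c\,a^\gamma\ge c\,\varepsilon_N.\tag{C.1}$$

In the shell $|\nabla A^0|\le C/r$, so $A^0$ has total variation at most $Cr_0$. Fix $r_0$ so small that $\|A^0(\cdot+z)-A^0\|_{L^1}\le\omega(|z|)/2$ for $|z|\le\sqrt d$. By periodicity this then holds for all $z$. The choice of $\tau$ ensures that $A^\zeta\in\mathsf{PD}_{\alpha,\beta}$ for every pattern.

*Step 2: the patterns.* Fix $i\in\{1,2\}$. Divide $D$ into tubes parallel to $e_i$ whose cross sections are $(d-1)$-dimensional cubes of side $h$. Divide each tube into slabs of thickness $h/m^2$. There are $m^2|D|h^{-d}$ slabs.

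Place the axes of the tubes end to end to form an interval. Apply the Hobby–Rice theorem to the cross-sectional integrals of the prescribed functions and of the indicators of all slabs. We obtain a pattern $\zeta_i$ that is constant on cross sections, is orthogonal to the prescribed functions, and has mean zero on each slab. It has at most $n_N+m^2|D|h^{-d}$ sign changes along the interval.

Each sign change contributes $O(h^{d-1})$ to the total variation, and the tube boundaries contribute $O(|D|/h)$. Also $n_Nh^d\le j^{1-d}\omega(h)\le\delta\omega(h)$. The variation of $\zeta_i$ is therefore at most $Cm^2\delta\omega(h)/h$. Together with $\|\zeta_i\|_{L^1}\le\delta\omega(h)$, this gives

$$\|\zeta_i(\cdot+z)-\zeta_i\|_{L^1}\le Cm^2\delta\,\omega(h)\min(1,|z|/h)\le Cm^2\delta\,\omega(|z|),$$

where $C$ depends only on $d$. Fix $\delta$ small enough that $A^{\pm\zeta_i}\in K_\omega$.

*Step 3: the patterns are nearly laminates.* In each tube, let $v$ be the primitive of $\zeta_i$ along $e_i$ that vanishes at the ends of the slabs. Then $|v|\le h/m^2$. Let $\varphi$ be the minimum of $1$ and $m/h$ times the distance to the lateral wall of the tube. The function $\varphi v$, extended by zero, is Lipschitz. The difference

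$$\nabla(\varphi v)-\zeta_ie_i=(\varphi-1)\zeta_ie_i+v\nabla\varphi$$

is bounded by $2$ and vanishes outside a set of measure $2d|D|/m$. Its squared $L^2$ norm is thus at most $\eta^2|D|$.

Let $\Gamma$ be the orthogonal projection onto gradients in $L^2$. We have shown that $\|\Gamma(\zeta_ie_i)\|_{L^2}^2\ge(1-\eta^2)|D|$. Parseval's identity gives $\sum_{l=1}^d\|\Gamma(\zeta_ie_l)\|_{L^2}^2=|D|$. Hence

$$\|\Gamma(\zeta_1e_1)\|_{L^2}\ge\tfrac12|D|^{1/2},\qquad\|\Gamma(\zeta_2e_1)\|_{L^2}\le\eta|D|^{1/2}.\tag{C.2}$$

*Step 4: the response.* Subtracting the cell problems for $A^\zeta$ and $A^0$ gives

$$\Gamma(A^\zeta z^\zeta)=-\tau\Lambda\,\Gamma(\zeta e_1),\qquad\int z^\zeta\cdot A^\zeta z^\zeta=-\tau\Lambda\int\zeta e_1\cdot z^\zeta.\tag{C.3}$$

It follows that

$$\frac{\tau\Lambda}\beta\|\Gamma(\zeta e_1)\|_{L^2}\le\|z^\zeta\|_{L^2}\le\frac{\tau\Lambda}\alpha\|\Gamma(\zeta e_1)\|_{L^2}.$$

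Put $b=\tau\Lambda|D|^{1/2}/(2\beta)$. By (C.2), $\|z^{\zeta_1}\|_{L^2}\ge b$ and $\|z^{\pm\zeta_2}\|_{L^2}\le\gamma b/4$. With (C.1), this proves (1).

By (C.3), $\tau\Lambda\,|\int\zeta_1e_1\cdot z^{\zeta_1}|\ge\alpha b\,\|z^{\zeta_1}\|_{L^2}$, which is (3).

Finally, for $\zeta=\zeta_1,\zeta_2$, expand the energy using (C.3) and $\int\zeta=0$:

$$F(A^\zeta)_{11}=F(A^0)_{11}-\int z^\zeta\cdot A^\zeta z^\zeta.$$

The difference in (2) is therefore at least $(\alpha-\beta\gamma^2/16)\,b^2=\frac{15}{16}\alpha b^2\ge c\,\varepsilon_N^2$. $\square$

## D. Network Implementation Details

A *program* is a finite list of scalar fields on $\mathbb T^d$ that starts with the entries of $A$. Each later field is one of the following:

1. a fixed real trigonometric polynomial;
2. a linear combination or a product of two earlier fields;
3. a real Fourier multiplier with finitely many nonzero coefficients, applied to an earlier field.

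Its *length* is the number of fields. Its *cost* is the total number of nonzero Fourier coefficients in the steps of types 1 and 3. A field is *regular* if it has type 1 or 3, or has type 2 with regular arguments.

**Lemma D.1.** *Consider a program of length $p$ and cost $m$, with some of its fields designated as outputs. These outputs can be approximated arbitrarily well in $L^\infty$, uniformly on $\mathsf{PD}_{\alpha,\beta}$, by finitely parameterized FNOs of width and depth $O(p)$ and size $O(m+p^2)$. The FNOs use only the zero frequency and the frequencies of the program. Regular outputs are approximated in $C^1$.*

*Proof.* Choose $t_1,t_2$ with $\sigma'(t_1)\ne0$ and $\sigma''(t_2)\ne0$. As $h\to0$,

$$\frac{\sigma(t_1+hx)-\sigma(t_1)}{h\sigma'(t_1)}\to x,\qquad\frac{\sigma(t_2+hx)+\sigma(t_2-hx)-2\sigma(t_2)}{h^2\sigma''(t_2)}\to x^2$$

in $C^1$ on bounded intervals. Products are obtained from $4xy=(x+y)^2-(x-y)^2$.

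Use one layer for each step. A product is formed with the second formula. Any other new field, and every existing field, passes through the first. Each field is then represented by an affine function of at most four channels, and this function is absorbed into the next layer or into $\mathcal Q$. Each layer has $O(p)$ nonzero local weights, and each Fourier coefficient is used at most four times. This gives the stated counts.

The exact fields are bounded in $L^\infty$, and the regular ones in $C^1$, uniformly in $A$. Each multiplier is bounded from $L^\infty$ to $C^1$. Convergence as $h\to0$ follows by induction along the list. $\square$

The iteration (B.4) has about $N^d$ unknowns. To run it in few channels, we store the coefficients of well-separated wavelets at different places in a single field.

**Lemma D.2.** *Let $N=2^L\ge N_0$, and let $u=u_{a^{t_*}}$ be given by Lemma B.2. There is a program of length at most $C\log^CN$, cost at most $Cn_N\log^CN$ and frequencies at most $CN$, with regular outputs $\widetilde u,\widetilde U$, such that*

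$$\|\widetilde u-u\|_{C^1}+\|\widetilde U-e-\nabla u\|_{L^\infty}\le1/N\qquad\text{for all }A\in K_\omega.$$

*Proof.* Let $\eta=\exp(-\log^3N)$, and let $R$ be the least power of two with $R\ge\log^7N$.

*Step 1: the residual.* Fix a block $(\ell,\iota)$ with $\ell\le L$. The map that sends a vector field $g$ to the function

$$y\mapsto\beta^{-1}\int\nabla\phi_{(\ell,\iota,0)}(x-y)\cdot g(x)\,dx$$

is a Fourier multiplier supported in $|k|_\infty\le2^{\ell+1}$. The matrix $\mathbf H$ multiplies the restriction of $e^{2\pi ik\cdot y}$ to the grid by an eigenvalue that depends on $k\bmod2^\ell$. Let $\mathcal M$ be the multiplier whose symbol is the product of the two.

Each residue class contains at most $5^d$ of the relevant frequencies. Thus $\mathcal M$ has at most $Cn\log^4N$ nonzero coefficients, each bounded by $N^C$. By construction,

$$(\mathbf Hr^t)_{(\ell,\iota,y)}=(\mathcal Mg^t)(y),\qquad g^t=A(e+\nabla u_{a^t}).$$

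*Step 2: storage.* We divide each block into classes $\kappa$. Each index receives a *core*, and each class a smooth map $\pi_\kappa:\mathbb T^d\to\mathbb T^d$.

If $2^\ell\le R$, each index $(\ell,\iota,y)$ forms its own class. Its core is $\mathbb T^d$, and $\pi_\kappa\equiv y$.

If $2^\ell>R$, put $b=R2^{-\ell}$. The classes are the cosets $y_0+b\mathbb Z^d$ in the grid, and the core of $(\ell,\iota,y)$ is $\{|x-y|_\infty<b/4\}$. Fix a 1-periodic function $\Xi$ of Gevrey class 2 with $\Xi(t)=t$ for $|t|\le1/4$. Applying it coordinatewise, set

$$\pi_\kappa(x)=x-b\,\Xi\big((x-y_0)/b\big).$$

There are at most $CLR^d$ classes in total, and they have the following properties.

- We have $|\nabla\pi_\kappa|\le C$, and $\pi_\kappa=y$ on the core of each $(\ell,\iota,y)\in\kappa$.
- Off the core of $\lambda$, (B.1) gives $|\phi_\lambda|+|\nabla\phi_\lambda|\le\eta$ for large $N$.
- The function $\phi_\kappa=\sum_{\lambda\in\kappa}\phi_\lambda$ has at most $CR^d$ nonzero Fourier coefficients. Indeed, its frequencies satisfy $|k|_\infty\le2^{\ell+1}$, and they lie in $b^{-1}\mathbb Z^d$ when $2^\ell>R$.

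*Step 3: reading grid values.* We construct linear maps $\mathcal E_\kappa$ such that every trigonometric polynomial $f$ with frequencies $|k|_\infty\le2^{\ell+1}$ satisfies

$$\|\mathcal E_\kappa f-f\circ\pi_\kappa\|_{C^1}\le N^C\eta\,\|f\|_{L^\infty}.\tag{D.1}$$

If $2^\ell\le R$, multiply $f$ by the Dirichlet kernel centered at $y$ and take the mean. This gives $f(y)$ exactly, at cost $O(R^d)$.

Otherwise, let $\widetilde\Xi$ be the Fourier partial sum of $\Xi$ of degree $R$. Gevrey regularity gives $\|\widetilde\Xi-\Xi\|_{C^1}\le Ce^{-c\sqrt R}\le\eta$. Replacing $\Xi$ by $\widetilde\Xi$ therefore changes $f\circ\pi_\kappa$ by at most $N^C\eta\|f\|_{L^\infty}$ in $C^1$. Put $Y(x)=-b\,\widetilde\Xi((x-y_0)/b)$ and

$$\mathcal E_\kappa f=\sum_{\mathbf j\in\mathbb N_0^d,\ |\mathbf j|\le J}\frac{Y^{\mathbf j}}{\mathbf j!}\,\partial^{\mathbf j}f.$$

On the mode $k$, this replaces $\exp(2\pi ik\cdot Y)$ by its Taylor polynomial of degree $J$. We have $|2\pi k\cdot Y|\le C_2R$ for some $C_2\ge1$, and $|\nabla(k\cdot Y)|\le CN$. For $J=\lceil6C_2R\rceil$, the remainder has $C^1$ norm at most

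$$CN(C_2R)^J/J!\le CN2^{-J}\le CN\eta.$$

Summing over the modes proves (D.1).

Each $\partial^{\mathbf j}\mathcal M$ is a multiplier supported within the support of $\mathcal M$. The field $Y$ has $O(R)$ Fourier coefficients, at frequencies at most $N$. So in both cases $\mathcal E_\kappa\mathcal M$ is a program of length $O(\log^CN)$ and cost $O(n\log^CN)$.

*Step 4: thresholding.* With $\mathcal M$ the multiplier of the block containing $\kappa$, define the exact storage fields

$$V_\kappa^0=0,\qquad V_\kappa^{t+1}=S_{\mu_t}\big(V_\kappa^t-(\mathcal Mg^t)\circ\pi_\kappa\big).$$

By Steps 1 and 2, $V_\kappa^t=a_\lambda^t$ on the core of each $\lambda\in\kappa$. Since $\|g^t\|_{L^2}\le C$ and $|S_\mu(x)|\le|x|$, all arguments of $S_{\mu_t}$ are bounded by some $N^{C_3}$.

To approximate the threshold, use the Newton–Schulz polynomials $s_0(x)=x$ and $s_{j+1}=(3s_j-s_j^3)/2$. They are odd. On $[0,1]$ they are increasing and concave with values in $[0,1]$, so $0\le xs_j'\le s_j\le1$. For $0<x<1$, each step multiplies $s_j/(1-s_j)$ by

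$$\frac{3-s_j^2}{2-s_j-s_j^2}\ge\frac32.$$

Hence $xs_j(x)$ is within $(2/3)^j$ of $|x|$ on $[-1,1]$, and its derivative is bounded by $2$.

Now $S_\mu(x)=x+\frac12(|x-\mu|-|x+\mu|)$. Rescaling gives polynomials $p_t$, each computed in $O(\log^3N)$ steps, such that

$$|p_t-S_{\mu_t}|\le\eta,\qquad|p_t'|\le3\qquad\text{on }[-2N^{C_3},2N^{C_3}].$$

*Step 5: the program.* Starting from $\widetilde V_\kappa^0=0$, compute

$$\widetilde U^t=e+\sum_\kappa\widetilde V_\kappa^t\,\nabla\phi_\kappa,\qquad\widetilde V_\kappa^{t+1}=p_t\big(\widetilde V_\kappa^t-\mathcal E_\kappa\mathcal M(A\widetilde U^t)\big).$$

Output $\widetilde U=\widetilde U^{t_*}$ and $\widetilde u=\sum_\kappa\widetilde V_\kappa^{t_*}\phi_\kappa$. These fields are regular, because $A$ enters only through the arguments of multipliers. The length, cost and frequencies are as claimed.

*Step 6: the error.* Put $\Delta_t=\eta+\max_\kappa\|\widetilde V_\kappa^t-V_\kappa^t\|_{L^\infty}$. We have

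$$\widetilde U^t-e-\nabla u_{a^t}=\sum_\kappa\sum_{\lambda\in\kappa}(\widetilde V_\kappa^t-a_\lambda^t)\,\nabla\phi_\lambda.$$

On the core of $\lambda$, the first factor is at most $\Delta_t$ and the second at most $N^C$. Off the core, they are at most $\Delta_t+N^C$ and $\eta$. There are $O(N^d)$ terms, so the sum is bounded by $N^C\Delta_t$.

By (D.1), the arguments of $p_t$ and $S_{\mu_t}$ then differ by at most $N^C\Delta_t$. As long as this is at most $1$, Step 4 applies and gives $\Delta_{t+1}\le N^C\Delta_t$. Since $t_*\le C\log N$, induction shows that, for large $N$, the condition holds throughout and

$$\Delta_t\le\exp(C\log^2N-\log^3N)\le\eta^{1/2}\qquad(t\le t_*).$$

Thus the error in $\widetilde U$ is at most $N^C\eta^{1/2}$.

For the gradients we have, pointwise,

$$|\nabla\widetilde V_\kappa^{t+1}|\le3|\nabla\widetilde V_\kappa^t|+3|\nabla\mathcal E_\kappa\mathcal M(A\widetilde U^t)|.$$

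By (D.1), the last term is at most $N^C$ everywhere. It is at most $N^C\eta$ on the cores of $\kappa$, where $\pi_\kappa$ is locally constant. Since $3^{t_*}\le N^C$, the same two bounds hold for $\nabla\widetilde V_\kappa^{t_*}$.

Finally,

$$\widetilde u-u=\sum_\kappa\sum_{\lambda\in\kappa}(\widetilde V_\kappa^{t_*}-a_\lambda^{t_*})\,\phi_\lambda.$$

Both factors of each term are bounded by $N^C$ in $C^1$. On the core of $\lambda$, the first factor and its gradient are at most $N^C\eta^{1/2}$. Off the core, the second factor and its gradient are at most $\eta$. Hence $\|\widetilde u-u\|_{C^1}\le N^C\eta^{1/2}$. For large $N$ the two errors sum to at most $1/N$. $\square$
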